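# SHARP STABILITY OF THE QUANTUM SLICED WASSERSTEIN EMBEDDING: FROM HOMODYNE SLICES TO TRACE DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Homodyne detection observes an optical mode through the distributions of its quadratures. The quantum sliced Wasserstein distance $\mathrm{QSW}_2$ compares two states by transporting these distributions, and it was recently shown to be a metric with an isometric embedding into a Hilbert space. That theorem identifies states at distance zero but gives no bound for states at small distance. We determine how different such states can be. Any two states of finite energy satisfy $\|\rho-\sigma\|_1\le C\sqrt E\,\mathrm{QSW}_2(\rho,\sigma)^{2/5}$, where $E$ is the mean energy of either state and $C$ is universal. Mixtures of unbalanced cat states attain this bound up to a constant, at every energy budget $E\ge1$ and every distance at which it is nontrivial. More generally, if the $s$th energy moments are at most $E^s$, the largest trace distance compatible with embedding distance $\delta$ has exact order $\min\{1,(E^{5/4}\delta)^{2s/(2s+3)}\}$, with no logarithmic factor. On the first $n$ Fock levels the inverse embedding is Lipschitz, with best constant of order $n^{5/4}$. The metric is complete, and the upper bound extends, with explicit error terms, to finitely many phases, bins and shots.

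## 1 INTRODUCTION

A homodyne detector measures one quadrature of a light field at a chosen phase. The outcome distributions at all phases determine the state (Vogel & Risken, 1989; Lvovsky & Raymer, 2009), so states can be compared through these distributions. Anonymous (2026) does this by averaging the one-dimensional transport cost over the phase. The main theorem of that work says that the resulting distance $\mathrm{QSW}_2$ is a metric, and that the quantile functions embed it isometrically into $L^2$. Measured embeddings are never exactly equal, however. If two of them are close, how well could some other measurement still tell the states apart?

This is a question about the trace norm, and its classical version has no useful answer. Two nearby point masses are close in sliced Wasserstein distance and perfectly distinguishable. A quantum state of bounded energy cannot concentrate in this way, but it can store information in interference. The fringes between two distant parts of a state are fine, which makes them cheap to transport, and they are visible only in a narrow window of phases.

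We compute the worst case. For states with mean energy at most $E\ge 1$ and embeddings within $\delta$, the largest trace distance is of order $\min\{1,\sqrt E\,\delta^{2/5}\}$. The upper and lower bounds agree up to universal constants, jointly in $E$ and $\delta$. We obtain the corresponding law for every higher energy moment and for a photon cutoff. Nothing is assumed about rank, Gaussianity or the sign of the Wigner function.

The upper bound writes the expectation of an observable as an integral of its pattern functions against the quadrature distributions. An operator identity limits how strongly the derivatives of these functions can concentrate. Dispersion of the harmonic oscillator then limits how long a state can stay where they are large. The lower bound superimposes many cats whose fringes all project near the origin, where a fixed background makes transport cheap.

**Position relative to prior work.** The metric property and the embedding are Theorem 1 of Anonymous (2026). We know of no earlier modulus of continuity for the inverse embedding. Markovich et al. (2025) bound the trace distance from below by the total variation between tomograms, and note that their converse needs decay assumptions and is not tight. For Gaussian states, trace distance is controlled by means and covariances (Bittel et al., 2024). Sabapathy & Winter (2021) use an energy bound to compare the trace norm with distinguishability under Wigner-positive measurements, and Lami (2021) studies data hiding against Gaussian measurements.

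For classical measures on a ball, the optimal Hölder exponents between sliced and ordinary Wasserstein distances are due to Carlier et al. (2025) at order one and Zighem (2026) at all orders. Letrouit & Mérigot (2026) prove bi-Hölder bounds under moment constraints, and Park & Slepčev (2023) compare the sliced distance with negative Sobolev norms. These results concern nonnegative measures and do not control total variation. We share with Carlier et al. and Zighem the decomposition of a test function along slices. Zighem's examples also combine a fan of oscillations with a common, slowly decaying background. Our dispersive step adapts the $TT^*$ method for weights with a growth condition, familiar from Fourier restriction and weighted Strichartz estimates (Mattila, 1987; Koh & Seo, 2015).

## 2 QUANTUM STATES AND THEIR SLICES

States are density operators on $L^2(\mathbb R)$, with $[\hat q,\hat p]=i$ and Hamiltonian $H=(\hat q^2+\hat p^2)/2$. The vacuum has energy $1/2$. We write $\Pi_n$ for the projection onto photon numbers $0,\dots,n-1$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms.

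At phase $\theta$ the detector measures $X_\theta=\hat q\cos\theta+\hat p\sin\theta$. Its law in the state $\rho$ is $P_\rho^\theta$, with quantile function $F^{-1}_{\rho,\theta}$. With $U_\theta=e^{-i\theta H}$ we have $X_\theta=U_\theta^\dagger\hat qU_\theta$. Thus $P^\theta_\rho$ is the position distribution after the oscillator has evolved for time $\theta$.

The distance and the embedding are

$$\mathrm{QSW}_2(\rho,\sigma)=\Big[\frac1\pi\int_0^\pi\mathcal W_2^2(P_\rho^\theta,P_\sigma^\theta)\,d\theta\Big]^{1/2},\qquad \Phi(\rho)(\theta,t)=F^{-1}_{\rho,\theta}(t).\tag{1}$$

In $L^2([0,\pi)\times(0,1),\pi^{-1}d\theta\,dt)$, the quantile formula for $\mathcal W_2$ and the phase average of $X_\theta^2$ give

$$\|\Phi(\rho)-\Phi(\sigma)\|_{L^2}=\mathrm{QSW}_2(\rho,\sigma),\qquad \|\Phi(\rho)\|_{L^2}^2=\operatorname{tr}(\rho H).\tag{2}$$

## 3 STABILITY OF THE EMBEDDING

For real $s\ge1$ and $E\ge1$, let $\mathcal S_s(E)$ be the set of states with $\operatorname{tr}(\rho H^s)\le E^s$. The modulus of continuity of $\Phi^{-1}$ on this class is

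$$\omega_s(E,\delta)=\sup\{\|\rho-\sigma\|_1:\ \rho,\sigma\in\mathcal S_s(E),\ \mathrm{QSW}_2(\rho,\sigma)\le\delta\}.$$

Injectivity of $\Phi$ is the statement $\omega_1(E,0)=0$ for all $E$. Our main result gives the whole function, up to constants.

**Theorem 1 (Sharp modulus of the inverse embedding).** *Let $s\ge1$ and $\alpha_s=2s/(2s+3)$. There are constants $c_s,C_s>0$, depending only on $s$, such that for all $E\ge1$ and $\delta\ge0$,*

$$c_s\min\{1,(E^{5/4}\delta)^{\alpha_s}\}\ \le\ \omega_s(E,\delta)\ \le\ C_s\min\{1,(E^{5/4}\delta)^{\alpha_s}\}.\tag{3}$$

*Moreover, with a universal constant $C$, all states of finite mean energy satisfy*

$$\|\rho-\sigma\|_1\le C\,\sqrt{\operatorname{tr}(\rho H)}\ \mathrm{QSW}_2(\rho,\sigma)^{2/5}.\tag{4}$$

By Eq. (3) with $s=1$, the exponent $2/5$ cannot be raised at any fixed energy budget $E\ge1$. With that exponent, the square root of the energy cannot be replaced by a function of slower growth. By Eq. (2), the right side of Eq. (4) is $C\|\Phi(\rho)\|\,\|\Phi(\rho)-\Phi(\sigma)\|^{2/5}$, so it can be evaluated from the two embeddings alone. Appendix A proves the theorem from the first two propositions of the next section.

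## 4 SINGLE-MODE GEOMETRY: COHERENCES AND CAT MIXTURES

Which parts of a density matrix are hardest for the slices to see? The first proposition bounds the block joining the lowest $m$ levels to the lowest $n$ levels.

**Proposition 1 (Rectangular blocks).** *There is a universal $C$ such that, for all integers $1\le m\le n$ and all states of finite mean energy,*

$$\|\Pi_m(\rho-\sigma)\Pi_n\|_1\le C\,\big(m+\operatorname{tr}(\rho H)\big)^{1/2}\,n^{3/4}\ \mathrm{QSW}_2(\rho,\sigma).\tag{5}$$

Keeping $m$ and $n$ separate matters. At fixed mean energy, a square truncation costs $n^{-1/2}$ in trace norm, and balancing this against $n^{5/4}\delta$ gives only the exponent $2/7$. Summing over rectangles gives $2/5$. The dominant blocks join the bulk of the state to a weakly occupied part at much higher energy, and the next result shows that such blocks attain the bound.

**Proposition 2 (Extremal cat mixtures).** *For every $s\ge1$, $E\ge1$ and $T\in(0,1]$ there are states $\rho_\pm\in\mathcal S_s(E)$ with*

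$$\|\rho_+-\rho_-\|_1\ge c_sT,\qquad \mathrm{QSW}_2(\rho_+,\rho_-)\le C_s\,E^{-5/4}\,T^{1+3/(2s)}.\tag{6}$$

The following heuristic explains the exponents. A cat with lobes a distance $R$ apart and relative amplitude $T$ has fringes of size $T$ and wavelength $1/R$, visible on a phase window of width $1/R$. Reversing their sign costs $TR^{-3/2}$ in $\mathrm{QSW}_2$. The moment constraint allows $R\approx\sqrt E\,T^{-1/s}$. It also leaves room for about $E$ nearly orthogonal cats, and mixing them gains a factor $E^{-1/2}$ without reducing the trace distance.

For $s>1$ the embedding is Hölder continuous in the forward direction as well.

**Proposition 3 (Forward bound and completeness).**

*(i) For $s\ge1$, $E\ge1$ and $\rho,\sigma\in\mathcal S_s(E)$,*

$$\mathrm{QSW}_2(\rho,\sigma)\le C_s\sqrt E\,\|\rho-\sigma\|_1^{(s-1)/(2s)},\tag{7}$$

*and the exponent cannot be raised.*

*(ii) The states of finite mean energy are complete under $\mathrm{QSW}_2$, so $\Phi$ has closed range. A sequence converges to $\rho$ in $\mathrm{QSW}_2$ if and only if it converges to $\rho$ in trace norm and its mean energies converge to that of $\rho$.*

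Hence, for $s>1$, $\Phi$ is bi-Hölder on $\mathcal S_s(E)$ for the trace norm, and both optimal exponents are known. Under a photon cutoff the inverse becomes Lipschitz.

**Corollary 1 (Photon cutoff).** *For $n\ge2$, let $\Lambda_n$ be the smallest constant such that $\|\rho-\sigma\|_1\le\Lambda_n\mathrm{QSW}_2(\rho,\sigma)$ for all states supported on the first $n$ Fock levels. Then $c\,n^{5/4}\le\Lambda_n\le C\,n^{5/4}$, with universal $c,C>0$.*

## 5 STABILITY FROM HOMODYNE SHOTS

The finite embedding $\Phi_{L,r}$ of Anonymous (2026) uses $L$ phases with $N$ independent shots at each. It averages each empirical quantile function over $r\le N$ equal bins and divides the resulting vector by $\sqrt{Lr}$. We take equally spaced phases $\theta_l=\theta_0+l\pi/L$, and write $\Phi^{\rm pop}_{L,r}$ for the same vector computed from the exact laws.

**Proposition 4 (Finite records).** *Let $s>1$, $\rho,\sigma\in\mathcal S_s(E)$ and $D=\|\Phi^{\rm pop}_{L,r}(\rho)-\Phi^{\rm pop}_{L,r}(\sigma)\|$. Then*

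$$\|\rho-\sigma\|_1\le C_s\big(E^{5/4}D+E^{7/4}\epsilon\big)^{\alpha_s},\qquad \epsilon=L^{-1}+r^{-(s-1)/(2s)}.\tag{8}$$

*If $s>2$ and $\beta\in(0,1)$, then with probability at least $1-\beta$ the same bound holds for the measured distance $D=\|\Phi_{L,r}(\rho)-\Phi_{L,r}(\sigma)\|$, after adding $\beta^{-1/2}N^{-1/4}$ to $\epsilon$.*

A small distance between sufficiently resolved records therefore limits the ability of every measurement to separate the two states. Appendix B contains the proof.

## 6 DISCUSSION AND LIMITATIONS

The embedding controls the full state polynomially, and Theorem 1 gives the exact order of the loss. This is a worst case over mixed states. Restricted families can behave much better, and we have not determined the modulus for pure states. The constants are not optimized.

The results concern one mode and an ideal detector. The upper bounds on the trace norm also hold with the sliced distance of any order $p\ge2$, which dominates $\mathrm{QSW}_2$, but sharpness is proved only for $p=2$. The discretization and shot terms of Proposition 4 are sufficient bounds, and we do not claim that they are optimal.

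## A PROOFS OF THE STABILITY AND GEOMETRY STATEMENTS

**Conventions.** We write $a\lesssim b$ for $a\le Cb$. Constants are universal in Appendix A.1 and may depend on $s$ afterwards. Put $u_\theta=(\cos\theta,\sin\theta)$. We use three standard facts.

First, for trace-class operators the characteristic function $\chi_B(v)=\operatorname{tr}[Be^{i(v_1\hat q+v_2\hat p)}]$ obeys Plancherel's identity (Holevo, 2011),

$$\operatorname{tr}(AB)=\frac1{2\pi}\int_{\mathbb R^2}\chi_A(-v)\chi_B(v)\,dv.\tag{9}$$

Second, for $\operatorname{Re}\zeta>0$ the kernel of $e^{-\zeta H}$ is given by Mehler's formula,

$$\mathcal K_\zeta(x,y)=\frac{1}{\sqrt{2\pi\sinh\zeta}}\exp\Big[-\frac{\coth(\zeta/2)}4(x-y)^2-\frac{\tanh(\zeta/2)}4(x+y)^2\Big].\tag{10}$$

Third, the uncentred maximal operator $\mathcal Mg(x)=\sup_{I\ni x}|I|^{-1}\int_I|g|$, with the supremum over intervals, is bounded on $L^2(\mathbb R)$.

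Since $\Pi_m\le e^{1-H/m}$, Eq. (10) gives the diagonal kernel bound $\Pi_m(x,x)\lesssim\sqrt m$. Consequently, for bounded $F\in L^2(\mathbb R)$,

$$\|\Pi_mF(\hat q)\|_2^2\lesssim\sqrt m\,\|F\|_{L^2}^2.\tag{11}$$

### A.1 The block estimate

**Pattern functions.** Let $B$ be an operator with a Schwartz kernel, and let $|\mathsf D|$ be the Fourier multiplier with symbol $|\xi|$. Define

$$a^B_\theta(x)=(U_\theta BU_\theta^\dagger)(x,x),\qquad f_\theta^B=|\mathsf D|a_\theta^B,\qquad g^B_\theta=\partial_xf^B_\theta.$$

Then $\chi_B$ is Schwartz and $\int e^{itx}a_\theta^B(x)\,dx=\chi_B(tu_\theta)$. In particular $f^B$ and $g^B$ are bounded and continuous in $(\theta,x)$. Writing Eq. (9) in the coordinates $v=tu_\theta$, with $t\in\mathbb R$ and $\theta\in[0,\pi)$, gives the usual pattern-function formula of tomography (Lvovsky & Raymer, 2009),

$$\operatorname{tr}(B\rho)=\int_0^\pi\!\!\int f_\theta^B\,dP_\rho^\theta\,d\theta.\tag{12}$$

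Set $\mathcal N_k(B)=(2\pi)^{-1}\int|v|^k|\chi_B(v)|^2dv$. In the same coordinates,

$$\int_0^\pi\|f^B_\theta\|_{L^2}^2\,d\theta=\mathcal N_1(B),\qquad\int_0^\pi\|g^B_\theta\|_{L^2}^2\,d\theta=\mathcal N_3(B),\tag{13}$$

and both integrands are $\pi$-periodic. Taking the commutator of $B$ with $\hat q$ or $\hat p$ multiplies $\chi_B$ by $v_2$ or $v_1$, up to sign. Eq. (9) and Hölder's inequality therefore give, for $0\le k\le4$,

$$\mathcal N_0(B)=\|B\|_2^2,\qquad \mathcal N_4(B)=\sum_{Y,Y'\in\{\hat q,\hat p\}}\|[Y,[Y',B]]\|_2^2,\qquad \mathcal N_k\le\mathcal N_0^{1-k/4}\mathcal N_4^{k/4}.\tag{14}$$

Fix integers $1\le m\le n$. For $\theta_0,x_0\in\mathbb R$ and $h>0$, define the box

$$\mathcal B_h(\theta_0,x_0)=\{(\theta,x):|\theta-\theta_0|\le\min(h,1),\ \ |x-x_0\cos(\theta-\theta_0)|\le\sqrt m\,h\}.$$

**Lemma 1 (Pattern functions do not concentrate).** *Let $A=\Pi_nA\Pi_m$ with $\|A\|\le1$. For every box with $h\ge1/m$,*

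$$\iint_{\mathcal B_h}|g^A_\theta|^2\,dx\,d\theta\lesssim mn^{3/2}\min(h,1),\qquad \iint_{\mathcal B_h}(\mathcal Mg^A_\theta)^2\,dx\,d\theta\lesssim mn^{3/2}h^{3/4}.\tag{15}$$

*Proof.* For $Y\in\{\hat q,\hat p\}$ we have $Y\Pi_k=\Pi_{k+1}Y\Pi_k$ and $\|Y\Pi_k\|\le\sqrt{2k}$. A double commutator of $A$ thus has rank at most $m+2$ and norm $\lesssim n$. By Eq. (14), $\mathcal N_3(A)\lesssim mn^{3/2}$. With Eq. (13), this proves the first bound for $h\ge1$.

Let $1/m\le h\le1$. Conjugating $A$ by $U_{\theta_0}$ preserves the hypotheses, so assume $\theta_0=0$. Put

$$\ell=\sqrt m\,h\ge m^{-1/2}\ge n^{-1/2},\qquad z=x_0+i\ell,\qquad F_j=(\hat q-z)^{-j},\qquad B=AF_1.$$

Since $U_\theta X_\theta U_\theta^\dagger=\hat q$, we have $a_\theta^{BX_\theta}=x\,a^B_\theta$. Also $B\hat q=A+zB$. Together these give

$$\cos\theta\;a^A_\theta=(x-z\cos\theta)\,a_\theta^B-\sin\theta\;a_\theta^{B\hat p}.$$

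The symbol $i\xi|\xi|$ has derivative $2i|\xi|$, so $\partial_x|\mathsf D|(xa)=x\,\partial_x|\mathsf D|a+2|\mathsf D|a$ for Schwartz $a$. Hence

$$\cos\theta\;g^A_\theta=(x-z\cos\theta)\,g_\theta^B+2f^B_\theta-\sin\theta\;g_\theta^{B\hat p}.\tag{16}$$

On the box, $\cos\theta\ge1/2$, $|x-z\cos\theta|\le2\ell$ and $|\sin\theta|\le h$. By Eq. (13),

$$\iint_{\mathcal B_h}|g^A_\theta|^2\lesssim\ell^2\mathcal N_3(B)+\mathcal N_1(B)+h^2\mathcal N_3(B\hat p).\tag{17}$$

To bound these terms, take any $A'=\Pi_{n+1}A'\Pi_{m+1}$ and $j\in\{1,2\}$. We have $[\hat q,F_j]=0$ and $[\hat p,F_j]=ijF_{j+1}$. A double commutator of $A'F_j$ is therefore a sum of boundedly many terms $A''F_{j+d}$, where $0\le d\le2$, $A''=A''\Pi_{m+3}$ and $\|A''\|\lesssim n^{1-d/2}\|A'\|$. By Eq. (11) and $\ell^{-2}\le n$,

$$\|\Pi_{m+3}F_{j+d}\|_2^2\lesssim\sqrt m\,\ell^{1-2j-2d}\le\sqrt m\,\ell^{1-2j}n^d.$$

This bounds $\mathcal N_0(A'F_j)$ and $\mathcal N_4(A'F_j)$, and Eq. (14) yields

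$$\mathcal N_k(A'F_j)\lesssim n^{k/2}\sqrt m\,\ell^{1-2j}\|A'\|^2,\qquad0\le k\le4.$$

Apply this to $B=AF_1$ and to the two terms of $B\hat p=(A\hat p)F_1-iAF_2$, where $\|A\hat p\|^2\le2m$. Up to a constant, the right side of Eq. (17) is at most

$$n^{3/2}\sqrt m\,\Big(\ell+\frac1{n\ell}+\frac{h^2m}{\ell}+\frac{h^2}{\ell^3}\Big)\le4n^{3/2}\sqrt m\,\ell=4mn^{3/2}h.$$

Here we used $h^2m=\ell^2$ and $\ell^{-2}\le m\le n$. The first bound follows.

For the second, let $I$ be an interval and $2^jI$ its concentric dilates. Then

$$\int_I(\mathcal Mg)^2\lesssim\sum_{j\ge1}2^{-j}\int_{2^jI}|g|^2,$$

a case of the inequality of Fefferman & Stein (1971). Indeed, averages over intervals inside $2I$ are controlled by the $L^2$ bound for $\mathcal M(g1_{2I})$. Any other interval meeting $I$ lies in some $2^jI$ of comparable length, and Cauchy–Schwarz applies. Use this on each slice of $\mathcal B_h$. The dilated slices lie in $\mathcal B_{2^jh}$, so

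$$\iint_{\mathcal B_h}(\mathcal Mg_\theta^A)^2\lesssim mn^{3/2}\sum_{j\ge1}2^{-j}\min(2^jh,1)\le mn^{3/2}\sum_{j\ge1}2^{-j}(2^jh)^{3/4}\lesssim mn^{3/2}h^{3/4}.\qquad\square$$

**Lemma 2 (Dispersion against a weight).** *Let $V\ge0$ be bounded and measurable on $\mathbb R^2$, with $\iint_{\mathcal B_h}V\le h^{3/4}$ for every box with $h\ge1/m$. Then every state satisfies*

$$\int_0^\pi\!\!\int V(\theta,x)\,P^\theta_\rho(dx)\,d\theta\lesssim1+\frac{\operatorname{tr}(\rho H)}m.\tag{18}$$

*Proof.* We first bound the Mehler kernel. Let $0<\varepsilon\le1$, $|\theta|\le1$, $\zeta=\varepsilon+i\theta$ and $\tau=\varepsilon+|\theta|$. Then $|\sinh\zeta|^2=\sinh^2\varepsilon+\sin^2\theta\gtrsim\tau^2$, and

$$\operatorname{Re}\coth\frac\zeta2=\frac{\sinh\varepsilon}{\cosh\varepsilon-\cos\theta}\gtrsim\frac\varepsilon{\tau^2},\qquad\operatorname{Re}\tanh\frac\zeta2=\frac{\sinh\varepsilon}{\cosh\varepsilon+\cos\theta}\gtrsim\varepsilon.$$

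Since $x-y\cos\theta=\cos^2(\theta/2)(x-y)+\sin^2(\theta/2)(x+y)$, convexity gives $(x-y\cos\theta)^2\le(x-y)^2+\tau^2(x+y)^2$. Eq. (10) now implies

$$|\mathcal K_{\varepsilon+i\theta}(x,y)|\lesssim\tau^{-1/2}\exp\big[-c\,\varepsilon(x-y\cos\theta)^2/\tau^2\big].\tag{19}$$

It suffices to prove Eq. (18) with $[0,\pi]$ replaced by an interval $I$ of length one. Let $d\nu=V\,dx\,d\theta$ on $I\times\mathbb R$. Take $\lambda\in(0,1]$ and $\varepsilon=\lambda/m$. We claim that

$$\sup_{(\theta_0,x_0)\in I\times\mathbb R}\int|\mathcal K_{\varepsilon+i(\theta-\theta_0)}(x,x_0)|\,d\nu(\theta,x)\lesssim\lambda^{-1/2}.\tag{20}$$

Split the phases into the sets $\tau_j\le\varepsilon+|\theta-\theta_0|<2\tau_j$, where $\tau_j=2^j\varepsilon\le2$ and $j\ge0$. Split each resulting strip according to the least integer $k\ge0$ for which

$$|x-x_0\cos(\theta-\theta_0)|\le2^k\tau_j/\sqrt\varepsilon.$$

On the piece $(j,k)$, Eq. (19) bounds the kernel by $C\tau_j^{-1/2}e^{-c'4^k}$. The piece lies in $\mathcal B_h(\theta_0,x_0)$ with $h=2^{k+1}\tau_j/\sqrt\lambda+1/m$. After summing over $k$, the integral in Eq. (20) is at most a constant times

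$$\sum_j\tau_j^{-1/2}\big(\tau_j^{3/4}\lambda^{-3/8}+m^{-3/4}\big)\lesssim\lambda^{-3/8}+(m/\lambda)^{1/2}m^{-3/4}\lesssim\lambda^{-1/2},$$

as claimed.

Let $\varphi$ be bounded, measurable and compactly supported in $I\times\mathbb R$, and put $w=\int_IU_\theta^\dagger[(V\varphi)(\theta,\cdot)]\,d\theta\in L^2(\mathbb R)$. Then $\langle w,e^{-\varepsilon H}w\rangle$ is the quadratic form on $L^2(\nu)$ of the kernel $\mathcal K_{\varepsilon+i(\theta-\theta_0)}(x,x_0)$, evaluated at $\varphi$. The modulus of this kernel is symmetric, so Schur's test and Eq. (20) give

$$\langle w,e^{-\lambda H/m}w\rangle\lesssim\lambda^{-1/2}\|\varphi\|^2_{L^2(\nu)}.$$

For $y\ge0$ we have $(1+y)^{-1}\le\int_0^1e^{-\lambda y}d\lambda$. Integrating over $\lambda$ therefore gives $\langle w,(1+H/m)^{-1}w\rangle\lesssim\|\varphi\|_{L^2(\nu)}^2$. For a vector $\psi$ of finite energy, Cauchy–Schwarz yields

$$\Big|\int\overline\varphi\;U_\theta\psi\,d\nu\Big|^2=|\langle w,\psi\rangle|^2\lesssim\|\varphi\|^2_{L^2(\nu)}\,\langle\psi,(1+H/m)\psi\rangle.$$

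Taking the supremum over $\varphi$ proves Eq. (18) for pure states. The spectral decomposition extends it to mixed states. □

**Proof of Proposition 1.** By duality, the left side of Eq. (5) is the supremum of $|\operatorname{tr}A(\rho-\sigma)|$ over $A=\Pi_nA\Pi_m$ with $\|A\|\le1$. For such $A$, integrating the derivative gives

$$|f^A_\theta(x)-f^A_\theta(y)|\le|x-y|\,\mathcal Mg^A_\theta(x),$$

the one-dimensional form of a standard pointwise Sobolev inequality (Hajłasz, 1996). Integrate it against an optimal coupling of $P_\rho^\theta$ and $P_\sigma^\theta$. Eq. (12) and Cauchy–Schwarz, first in the coupling and then in $\theta$, give

$$|\operatorname{tr}A(\rho-\sigma)|^2\le\pi\,\mathrm{QSW}_2^2(\rho,\sigma)\int_0^\pi\!\!\int(\mathcal Mg_\theta^A)^2\,dP_\rho^\theta\,d\theta.$$

The function $(\mathcal Mg^A_\theta)^2$ is bounded and lower semicontinuous in $(\theta,x)$. By Lemma 1, it satisfies the hypothesis of Lemma 2 after division by $Cmn^{3/2}$. The last integral is therefore $\lesssim n^{3/2}(m+\operatorname{tr}(\rho H))$. □

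### A.2 The extremal states

**Transport over a common background.** Suppose two laws $P_0,P_1$ on $\mathbb R$ have finite second moments, distribution functions $F_0,F_1$, and continuous densities that are both at least $b(x)>0$. Then

$$\mathcal W_2^2(P_0,P_1)\le\int\frac{(F_1-F_0)^2}{b}\,dx.\tag{21}$$

This is a standard comparison with a weighted $\dot H^{-1}$ norm (see Peyre, 2018). To verify it, let $x_\lambda(t)$ and $p_\lambda\ge b$ be the quantile function and density of $(1-\lambda)P_0+\lambda P_1$. Implicit differentiation gives $\partial_\lambda x_\lambda=-(F_1-F_0)(x_\lambda)/p_\lambda(x_\lambda)$. Integrate $|x_1-x_0|^2\le\int_0^1|\partial_\lambda x_\lambda|^2d\lambda$ over $t$ and substitute $x=x_\lambda(t)$.

**Proof of Proposition 2.** Let $|z\rangle$ be the vacuum displaced to $z\in\mathbb R^2$, with the usual phase convention. Its quadrature laws are Gaussian with mean $u_\theta\cdot z$ and variance $1/2$. Its photon number is Poisson with mean $|z|^2/2$, so $\langle z|H^s|z\rangle\lesssim(1+|z|^2)^s$. Overlaps have modulus $e^{-|z-w|^2/4}$, and they are positive when $z$ and $w$ lie on a common ray from the origin.

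Fix a universal $K\ge1$ so large that, in any $K$-separated planar set, the moduli of the overlaps of one point with all the others sum to at most $1/2$. The Gram matrix of a finite such set is then at least $I/2$.

*Construction.* Put $J=\lceil\sqrt E\rceil$, $M=J^2$ and $R=4KJT^{-1/s}$. Let $z_1,\dots,z_M$ enumerate the grid $K\cdot\{1,\dots,J\}^2$, and set

$$w_j=z_j+R\frac{z_j}{|z_j|},\qquad|\phi_j^\pm\rangle=\frac{|z_j\rangle\pm iT|w_j\rangle}{\sqrt{1+T^2}}.$$

These are unit vectors because $\langle z_j|w_j\rangle$ is real. With $k=\lceil s\rceil+2$, let $\rho_{\rm b}$ be the mixture of the states $|z\rangle\langle z|$ with probability density proportional to $(1+|z|^2)^{-k}$. Then $\operatorname{tr}(\rho_{\rm b}H^s)\lesssim1$. Its quadrature densities are continuous and $\gtrsim(1+x^2)^{-k}$, as one sees by keeping only the centres with $|z-xu_\theta|\le1$. Define

$$\rho_\pm=(1-2\kappa)|0\rangle\langle0|+\kappa\rho_{\rm b}+\frac\kappa M\sum_{j=1}^M|\phi_j^\pm\rangle\langle\phi_j^\pm|.\tag{22}$$

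We have $|z_j|^2\lesssim E$ and $|w_j|\le2R$, so $\langle\phi_j^\pm|H^s|\phi_j^\pm\rangle\lesssim E^s+T^2R^{2s}\lesssim E^s$. Thus $\operatorname{tr}(\rho_\pm H^s)\le2^{-s}+\kappa C_sE^s$. Fixing a small $\kappa\in(0,1/2]$, depending only on $s$, puts both states in $\mathcal S_s(E)$. Their difference is

$$\rho_+-\rho_-=\frac{2\kappa T}{M(1+T^2)}\,\Gamma,\qquad\Gamma=i\sum_j\big(|w_j\rangle\langle z_j|-|z_j\rangle\langle w_j|\big).\tag{23}$$

*Trace distance.* The map $z\mapsto z/|z|$ is the gradient of a convex function, so $|w_j-w_{j'}|\ge|z_j-z_{j'}|$. Also $|w_j|-|z_{j'}|\ge R-\sqrt2KJ\ge K$. All $2M$ centres are therefore $K$-separated. Let $\Psi:\mathbb C^{2M}\to L^2(\mathbb R)$ have the corresponding coherent states as columns. It has a left inverse of norm at most $\sqrt2$. Since $\Gamma=\Psi Y\Psi^\dagger$ for a Hermitian matrix $Y$ with eigenvalues $\pm1$, we get $2M=\|Y\|_1\le2\|\Gamma\|_1$. Hence $\|\rho_+-\rho_-\|_1\ge\kappa T$.

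*Transport distance.* Put $Z_\theta(x)=\int_{-\infty}^xa^\Gamma_\theta$. This function is Schwartz because $\operatorname{tr}\Gamma=0$. We will show that

$$\int_0^\pi\!\!\int(1+x^2)^kZ_\theta(x)^2\,dx\,d\theta\lesssim MR^{-3}.\tag{24}$$

Both $\rho_+$ and $\rho_-$ dominate $\kappa\rho_{\rm b}$. Eqs. (21), (23) and (24) then give $\mathrm{QSW}_2^2(\rho_+,\rho_-)\lesssim T^2M^{-1}R^{-3}\lesssim E^{-5/2}T^{2+3/s}$, which is Eq. (6).

Since $\int e^{itx}Z_\theta\,dx=i\chi_\Gamma(tu_\theta)/t$, Plancherel's theorem reduces Eq. (24) to

$$\int_0^\pi\!\!\int_{\mathbb R}\Big|\partial_t^d\,\frac{\chi_\Gamma(tu_\theta)}t\Big|^2dt\,d\theta\lesssim MR^{-3},\qquad0\le d\le k.\tag{25}$$

Let $c_j=(z_j+w_j)/2$, and let $v_j$ be $w_j-z_j$ rotated by $\pi/2$. Then $|v_j|=R$, $|c_j|\le2R$ and $v_j\cdot c_j=0$. Rotating $z_j$ onto the $q$ axis and evaluating a Gaussian integral gives

$$\chi_j(v):=\chi_{|w_j\rangle\langle z_j|}(v)=e^{-|v-v_j|^2/4+iv\cdot c_j}.$$

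Thus $\chi_\Gamma(v)=i[S(v)-\overline{S(-v)}]$, where $S=\sum_j\chi_j$.

Consider first $|t|\le R/2$. On the disc $|v|\le R/2$, all derivatives of $\chi_\Gamma$ of order at most $k+1$ are $\lesssim MR^{k+1}e^{-R^2/16}$. Because $\chi_\Gamma(0)=0$,

$$\frac{\chi_\Gamma(tu_\theta)}t=\int_0^1u_\theta\cdot\nabla\chi_\Gamma(\lambda tu_\theta)\,d\lambda.$$

This range therefore contributes $\lesssim M^2R^{2k+3}e^{-R^2/8}\lesssim MR^{-3}$ to Eq. (25), using $M\le R^2$.

For $|t|>R/2$ use the Euler operator $\mathcal E=v\cdot\nabla=t\partial_t$. Write $y=v-v_j$. The orthogonality $v_j\cdot c_j=0$ gives

$$\mathcal E\chi_j=\big(-\tfrac12v_j\cdot y-\tfrac12|y|^2+i\,c_j\cdot y\big)\chi_j.$$

Since $\mathcal E=(v_j+y)\cdot\nabla_y$, induction shows that $\mathcal E^d\chi_j$ is $\chi_j$ times a polynomial in $y$ of degree at most $2d$, with coefficients $\lesssim R^d$.

For a fixed multi-index $\gamma$, the functions $\xi_j(v)=(v-v_j)^\gamma\chi_j(v)$ are translates and modulations of one Schwartz function. Their inner products thus decay faster than any power of $|v_j-v_{j'}|+|c_j-c_{j'}|$. By the parallelogram law,

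$$|v_j-v_{j'}|^2+4|c_j-c_{j'}|^2=2|z_j-z_{j'}|^2+2|w_j-w_{j'}|^2.$$

So $|\langle\xi_j,\xi_{j'}\rangle|\le C_\gamma(1+|z_j-z_{j'}|)^{-3}$. These bounds have uniformly bounded row sums on the grid, which gives $\|\sum_jb_j\xi_j\|^2_{L^2}\le C'_\gamma\sum_j|b_j|^2$ for all coefficients $b_j$. Applying this to each monomial yields

$$\|\mathcal E^d\chi_\Gamma\|^2_{L^2(\mathbb R^2)}\le4\|\mathcal E^dS\|^2_{L^2(\mathbb R^2)}\lesssim MR^{2d},\qquad0\le d\le k.$$

Finally, $\partial_t^d(\chi_\Gamma/t)=t^{-d-1}(\mathcal E-1)\cdots(\mathcal E-d)\chi_\Gamma$ and $dt\,d\theta=dv/|v|$. The range $|t|>R/2$ contributes $\lesssim R^{-2d-3}\cdot MR^{2d}=MR^{-3}$. This proves Eq. (25). □

### A.3 The modulus and its consequences

**Proof of Theorem 1.** Write $\alpha=\alpha_s$. Let $\rho,\sigma\in\mathcal S_s(E)$ be at distance at most $\delta$, and put $\Delta=\rho-\sigma$ and $\eta=E^{5/4}\delta$. Set $m_j=2^j\lceil E\rceil$, $Q_0=\Pi_{m_0}$ and $Q_j=\Pi_{m_j}-\Pi_{m_{j-1}}$ for $j\ge1$.

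Markov's inequality gives $\operatorname{tr}(Q_j\rho)\le2^s2^{-js}$, and likewise for $\sigma$. Since $\|Q_j\rho Q_k\|_1\le\|Q_j\sqrt\rho\|_2\|\sqrt\rho\,Q_k\|_2$, we get $\|Q_j\Delta Q_k\|_1\lesssim2^{-(j+k)s/2}$. For $j\le k$, Proposition 1 with $m=m_j$ and $n=m_k$ also gives $\|Q_j\Delta Q_k\|_1\lesssim\eta\,2^{j/2+3k/4}$. The blocks with $j>k$ are adjoints of these, so

$$\|\Delta\|_1\lesssim\sum_{j\ge0}\sum_{k\ge j}\min\big\{2^{-js/2}2^{-ks/2},\ \eta\,2^{j/2}2^{3k/4}\big\}.$$

The exponent $\alpha$ solves $(1-\alpha)s/2=3\alpha/4$. Summing the two geometric series on either side of their crossing gives, for $a,b\ge0$,

$$\sum_{k\in\mathbb Z}\min\{a2^{-ks/2},b2^{3k/4}\}\lesssim a^{1-\alpha}b^\alpha.$$

Therefore

$$\|\Delta\|_1\lesssim\eta^\alpha\sum_{j\ge0}2^{-3j\alpha/4+j\alpha/2}\lesssim\eta^\alpha.$$

Together with $\|\Delta\|_1\le2$, this is the upper bound in Eq. (3).

For the lower bound let $\delta>0$, and note that $1+3/(2s)=1/\alpha$. Apply Proposition 2 with $T=\min\{1,(E^{5/4}\delta/C_s)^\alpha\}$, where $C_s$ is the constant in Eq. (6). The resulting states are within $\delta$ in $\mathrm{QSW}_2$ and at least $c_sT$ apart in trace norm.

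For Eq. (4), put $E_\rho=\operatorname{tr}(\rho H)\ge1/2$. The claim is immediate if $\mathrm{QSW}_2(\rho,\sigma)\ge1$. Otherwise Eq. (2) gives $\operatorname{tr}(\sigma H)\le(\sqrt{E_\rho}+1)^2\le6E_\rho$, and Eq. (3) applies with $s=1$ and $E=6E_\rho$. □

**Quadrature moments.** For $k=\lceil s\rceil$, expanding in ladder operators gives $\|\hat q^k\psi\|\lesssim\|H^{k/2}\psi\|$. Operator monotonicity of $x\mapsto x^{s/k}$ then gives $|\hat q|^{2s}\le C_sH^s$ as quadratic forms. Since $U_\theta$ commutes with $H$,

$$\sup_\theta\int|x|^{2s}\,dP_\rho^\theta\lesssim E^s,\qquad\rho\in\mathcal S_s(E).\tag{26}$$

**Proof of Proposition 3.** (i) Let $P=P_\rho^\theta$ and $P'=P^\theta_\sigma$. Leave their common mass in place and couple the remainder arbitrarily. With Hölder's inequality this gives

$$\mathcal W_2^2(P,P')\le2\int x^2\,d|P-P'|\le2\Big(\int|x|^{2s}d(P+P')\Big)^{1/s}\big(|P-P'|(\mathbb R)\big)^{1-1/s}.$$

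Eq. (7) follows from Eq. (26) and $|P-P'|(\mathbb R)\le\|\rho-\sigma\|_1$.

For sharpness take $\sigma=|0\rangle\langle0|$ and $\rho=(1-T)\sigma+T|z\rangle\langle z|$, with $T=c(1+|z|^2)^{-s}$. For small $c=c(s)$, both lie in $\mathcal S_s(1)$. On the two thirds of the phases where $|u_\theta\cdot z|\ge|z|/2$, the law $P_\rho^\theta$ gives mass at least $T/2$ to $\{|x|\ge|z|/2\}$. For large $|z|$, the vacuum gives mass at most $T/4$ to $\{|x|\ge|z|/4\}$. Thus $\mathrm{QSW}^2_2(\rho,\sigma)\gtrsim T|z|^2\gtrsim T^{1-1/s}$, while $\|\rho-\sigma\|_1\le2T\to0$ as $|z|\to\infty$.

(ii) If $\rho_j\to\rho$ in trace norm, the quadrature laws converge in total variation at every phase. Hence $\Phi(\rho_j)\to\Phi(\rho)$ almost everywhere.

A $\mathrm{QSW}_2$-Cauchy sequence has bounded energies by Eq. (2), and so is Cauchy in trace norm by Eq. (4). Its limit $\rho$ has finite energy by Fatou's lemma. The $L^2$ limit of $\Phi(\rho_j)$ must equal the almost everywhere limit $\Phi(\rho)$, which proves completeness.

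Convergence in $\mathrm{QSW}_2$ implies convergence in energy and trace norm by Eqs. (2) and (4). Conversely, these two give convergence of $\|\Phi(\rho_j)\|_{L^2}$ and almost everywhere convergence of $\Phi(\rho_j)$, which together imply convergence in $L^2$. □

**Proof of Corollary 1.** The upper bound is Proposition 1 with $m=n$, since $\operatorname{tr}(\rho H)\le n$.

For the lower bound it suffices to treat large $n$, because $\Lambda_n\ge\Lambda_2>0$. Take the states of Eq. (22) with $s=16$, $T=1$ and $E=c_0n$. Choose the universal constant $c_0\le1$ so small that every $|z_j\rangle$ and $|w_j\rangle$ has mean photon number at most $n/2$. Their Poisson tails and the moment bound on $\rho_{\rm b}$ give $\operatorname{tr}[(1-\Pi_n)\rho_\pm]\lesssim n^{-16}$.

Let $\rho'_\pm$ be $\Pi_n\rho_\pm\Pi_n$ normalized to trace one. Cauchy–Schwarz on the discarded blocks gives $\|\rho_\pm-\rho_\pm'\|_1\lesssim n^{-8}$. All four states lie in $\mathcal S_2(n)$, so Eq. (7) gives $\mathrm{QSW}_2(\rho_\pm,\rho'_\pm)\lesssim n^{-3/2}$. With Eq. (6), we obtain $\mathrm{QSW}_2(\rho_+',\rho_-')\lesssim n^{-5/4}$ and $\|\rho'_+-\rho'_-\|_1\gtrsim1$ for large $n$. □

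## B FINITE-PHASE, FINITE-REFERENCE AND FINITE-SHOT GUARANTEES

**Proof of Proposition 4.** By Theorem 1, it suffices to show that $\mathrm{QSW}_2(\rho,\sigma)\le D+C_s\sqrt E\,\epsilon$.

*Phases.* A weakly continuous curve of laws with finite second moments that solves $\partial_\theta\mu+\partial_x(v\mu)=0$ satisfies $\mathcal W_2(\mu_a,\mu_b)\le\int_a^b\|v_\theta\|_{L^2(\mu_\theta)}d\theta$ (Ambrosio et al., 2008, Theorem 8.3.1). For a unit vector $\psi$ of finite energy and $\psi_\theta=U_\theta\psi$, the density $|\psi_\theta|^2$ solves this equation with current $v|\psi_\theta|^2=\operatorname{Im}(\overline{\psi_\theta}\,\partial_x\psi_\theta)$. Hence $\|v_\theta\|^2_{L^2(\mu_\theta)}\le\|\partial_x\psi_\theta\|_{L^2}^2\le2\langle\psi,H\psi\rangle$. Joint convexity of $\mathcal W_2^2$ extends the resulting bound to mixed states:

$$\mathcal W_2(P_\rho^\theta,P_\rho^{\theta'})\le\sqrt{2\operatorname{tr}(\rho H)}\,|\theta-\theta'|\le\sqrt{2E}\,|\theta-\theta'|.$$

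The $\pi$-periodic function $\theta\mapsto\mathcal W_2(P^\theta_\rho,P^\theta_\sigma)$ is therefore $2\sqrt{2E}$-Lipschitz. Its root mean square over the $L$ phases differs from $\mathrm{QSW}_2(\rho,\sigma)$ by at most $C\sqrt E/L$.

*Bins.* Let $\mathsf P_r$ be the orthogonal projection of $L^2(0,1)$ that averages over the $r$ bins. By Eq. (26), each quantile function $Q$ has $\|Q\|_{L^{2s}}\le b:=C_s\sqrt E$. Let $Q_\lambda$ be $Q$ clipped to $[-\lambda,\lambda]$, so that $\|Q-Q_\lambda\|_{L^2}^2\le b^{2s}\lambda^{2-2s}$. Since $Q_\lambda$ is monotone, its oscillations on the bins sum to at most $2\lambda$. Hence $\|(1-\mathsf P_r)Q_\lambda\|^2_{L^2}\le4\lambda^2/r$. Choosing $\lambda=br^{1/(2s)}$ gives

$$\|(1-\mathsf P_r)Q\|_{L^2}\lesssim\sqrt E\,r^{-(s-1)/(2s)}.$$

The population distance $D$ is the root mean square, over the $L$ phases, of $\|\mathsf P_r(F^{-1}_{\rho,\theta_l}-F^{-1}_{\sigma,\theta_l})\|_{L^2}$. The triangle inequality now proves Eq. (8).

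*Shots.* If a law $\mu$ on $\mathbb R$ has $q$th absolute moment at most $K_q$ for some $q>4$, its empirical measure satisfies $\mathbb E\,\mathcal W_2^2(\widehat\mu_N,\mu)\le C_qK_q^{2/q}N^{-1/2}$ (Fournier & Guillin, 2015, Theorem 1). Anonymous (2026) uses the same bound for the shot error. Take $q=2s$. Since $\mathsf P_r$ is a contraction, Eq. (26) gives

$$\mathbb E\,\|\Phi_{L,r}(\xi)-\Phi^{\rm pop}_{L,r}(\xi)\|^2\lesssim EN^{-1/2},\qquad\xi\in\{\rho,\sigma\}.$$

By Markov's inequality, with probability at least $1-\beta$ the measured and population distances differ by at most $C_s\sqrt E\,\beta^{-1/2}N^{-1/4}$. □
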